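# Self-enforcing data-driven collusion under multinomial logit demand with private sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a price algorithm that learns to collude can withstand cheating by its own users. The market has $n\ge2$ firms with zero costs and multinomial logit demand, whose unknown parameters lie in a known compact set. Prices are public and sales are private. The firms start at the same time, move simultaneously, and may withhold their product. For every smooth, mutually beneficial definition of cartel prices, we construct an algorithm with expected regret $O(\sqrt T\ln^{3/2}T)$ against which no unilateral deviation gains more than a constant in expectation. This holds over every horizon $T$, even if the deviator knows the demand function. For sufficiently patient firms, the total discounted gain can be made arbitrarily small.

For duopolies we prove two further results. The algorithm can also best-respond to rivals whose prices settle, provided the cartel pays each firm more than its Stackelberg leader revenue, and this threshold is sharp. For Pareto optimal, scale-free cartels, the regret is optimal up to logarithmic factors, and every algorithm with these guarantees must occasionally stray from the cartel prices for a nearly linear number of periods.

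**KEYWORDS**
algorithmic collusion, demand learning, dynamic pricing, incentive compatibility, random audits

## 1 | INTRODUCTION

### 1.1 | Background and motivation

A cartel must find prices that benefit all of its members, and it must keep the members from undercutting those prices. Loots and den Boer (2023) show that algorithms can solve the first problem in a duopoly with unknown logit demand and private sales. Each copy of their algorithm reconstructs the rival's sales from the rival's prices, and stops colluding when it sees a price that the algorithm could not have produced.

This leaves room for a quieter form of cheating: a firm can run the algorithm faithfully on false data. If it conceals a sale, it still posts a price that the algorithm could have produced. Whether algorithmic cartels are a lasting threat depends on whether they can withstand such manipulation of what they learn.

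A rough calculation suggests that this is expensive. After $N$ price experiments, a firm knows the cartel prices up to an error of order $N^{-1/2}$, and a rival that undercuts by less cannot be caught. Cartel prices are not best responses, so undercutting has a first-order benefit, worth $T/\sqrt N$ over $T$ periods. With the usual $N\approx\sqrt T$, cheating is worth $T^{3/4}$. No choice of $N$ brings both the cost of experiments and the value of cheating below $T^{2/3}$.

We show that this barrier is real for duopoly policies whose prices stay near the cartel prices with high probability. We also show how to break it. With rare audits of random depth, the regret is nearly $\sqrt T$ and the value of cheating is bounded.

### 1.2 | Legal environment

Antitrust enforcement concentrates on the means by which firms coordinate (Harrington, 2018). The exchange of sales data is a natural target, because cartels use such data to police their members (Harrington & Skrzypacz, 2011). In our model, a ban on this exchange prevents neither the formation nor the policing of a cartel. The algorithm that establishes this deliberately uses some prices as signals, and we make no claim that its use would be lawful.

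### 1.3 | Related literature

Calvano et al. (2020) find supra-competitive prices in simulations of Q-learning. Algorithms that collude by design, with proofs, are due to Aouad and den Boer (2021), Meylahn and den Boer (2022), and Loots and den Boer (2023). The last of these is our starting point. It obtains regret $\tilde O(T^{3/4})$ for two firms, assuming a conjectured property of its decoding mechanism. It discusses cheating, but its main theorems do not bound the gain from an arbitrary deviation. Wu and Zeevi (2026) study a game in which sellers choose between two ways of modeling demand, and find a competitive equilibrium. We allow deviations to every policy.

Our solution concept is a quantitative form of learning equilibrium (Ashlagi et al., 2006; Brafman & Tennenholtz, 2004). The closest results in economics are the folk theorems with private learning of Wiseman (2012), Yamamoto (2014), and Sugaya and Yamamoto (2020). Their equilibria are exact and sequentially rational, whereas ours are neither. On the other hand, they treat finitely many states and limiting payoffs. Our difficulty comes from a continuum of states, in which arbitrarily small lies are possible, together with the demand for a near-optimal learning rate.

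Tossou et al. (2019) obtain the rate $T^{2/3}$ for the realized regret of learning a bargaining solution from public rewards. Dai et al. (2025) use random audits in allocation problems without priors. Their audits observe an agent's utility directly, whereas ours are further price experiments, whose results can again be misreported.

We borrow several tools: randomized multilevel estimation (McLeish, 2011; Rhee & Glynn, 2015), higher-order bias reduction (Schucany et al., 1971), jointly controlled lotteries (Aumann & Maschler, 1995), and the idea of making an opponent indifferent (Ely & Välimäki, 2002; Piccione, 2002). Our main observation is that a multilevel estimator cancels *strategic* errors just as it cancels statistical bias.

That a best-responding player concedes the Stackelberg payoff is well known (Fudenberg & Levine, 1989; for pricing, Arunachaleswaran et al., 2024). Best-responding only while the opponent looks stationary follows Conitzer and Sandholm (2007). Our lower bound uses uninformative prices, as in Broder and Rusmevichientong (2012).

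### 1.4 | Contributions and insights

Our contributions, all in the model of Subsection 3.1, are threefold.

First, for any number of firms and any smooth, mutually beneficial notion of collusion, we construct an algorithm with regret $O(\sqrt T\ln^{3/2}T)$ and a bounded gain from unilateral deviations (Theorem 1). It needs no prior, no knowledge of the horizon, no side payments, and no shared random device. Each firm estimates demand from its own sales.

Second, for duopolies, we determine when such an algorithm can also respond optimally to a rival with constant or settling prices. It suffices that the cartel pays each firm strictly more than its Stackelberg leader revenue, and the weak inequality is necessary (Theorem 2). Pareto optimal cartels with the strict property always exist. The equal-relative-gains cartel violates even the weak inequality in some markets (Proposition 1).

Third, for Pareto optimal, scale-free duopoly cartels, we prove a lower bound that applies to all policies (Theorem 3). It gives the near-optimality of our regret and the $T^{2/3}$ barrier. It also shows that long departures from the cartel prices are unavoidable. A regulator should therefore not read such an episode as evidence that collusion has failed.

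### 1.5 | Organization of the paper

Section 2 treats the static game. Section 3 introduces the dynamic model and the algorithm. Section 4 states the performance guarantees and the lower bound, and Section 5 discusses limitations. Complete proofs appear in the Supporting Information, after the references.

## 2 | COLLUSION IN A STATIC PRICING OLIGOPOLY

### 2.1 | Static model

Each of $n\ge2$ firms sells one product at zero marginal cost. Firm $j$ charges $p_j\in[0,\infty]$, where $p_j=\infty$ means that it withholds the product. For $\theta=(a_i,b_i)_{i\le n}\in\Theta:=(\mathbb R\times(0,\infty))^n$, the attraction values, purchase probabilities, and expected revenues are

$$v_j=e^{a_j-b_jp_j},\qquad \lambda_j(\mathbf p;\theta)=\frac{v_j}{1+\sum_i v_i},\qquad r_j(\mathbf p;\theta)=p_j\lambda_j(\mathbf p;\theta),$$

with $r_j=0$ if $p_j=\infty$. We write $\lambda_0=1-\sum_j\lambda_j$, and $\|\cdot\|$ is the maximum norm.

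The function $r_j$ is continuous on $[0,\infty]^n\times\Theta$. On $(0,\infty)^n$, the Hessian of $\ln r_j$ is negative definite, and

$$\partial_j\ln r_j=1/p_j-b_j(1-\lambda_j),\qquad \partial_i\ln r_j=b_i\lambda_i>0\quad(i\ne j).\tag{1}$$

With $W_0$ the Lambert function, the unique best response is

$$\mathrm{BR}_j(\mathbf p_{-j};\theta)=\frac1{b_j}\Big(1+W_0\Big(\frac{e^{a_j-1}}{1+\sum_{i\ne j}v_i}\Big)\Big).\tag{2}$$

The game has a unique Nash equilibrium (Li & Huh, 2011, Theorem 4), with revenues $r_j^{\rm NE}(\theta)$. Let $r_j^{\rm MIN}(\theta)$ be the most that firm $j$ can earn when all rivals charge zero. For $n=2$, let the *leader revenue* $r_j^{\rm L}(\theta)$ be the most that it can earn when its rival best-responds to its price. Then $r_j^{\rm MIN}\le r_j^{\rm NE}\le r_j^{\rm L}$.

### 2.2 | Notions of collusion

A *notion of collusion* is an infinitely differentiable map $\psi:\Theta\to(0,\infty)^n$. It pays firm $j$ the revenue $u_j(\theta):=r_j(\psi(\theta);\theta)$. We consider four axioms, each required for all $\theta$ and $j$.

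**AXIOM 1** (Mutually beneficial). $u_j(\theta)>r_j^{\rm NE}(\theta)$.

**AXIOM 2** (Pareto optimal). No price vector pays every firm at least as much as $\psi(\theta)$ does, and some firm more.

**AXIOM 3** (Scale-free). $b_j\psi_j(\theta)$ depends only on $(a_1,\dots,a_n)$.

**AXIOM 4** (Leader-proof, for $n=2$). $u_j(\theta)>r_j^{\rm L}(\theta)$.

The first two axioms are from Loots and den Boer (2023). For $n=2$, their Theorems 1 and 3 show that two natural notions are smooth and satisfy both. These are the Nash bargaining solution and the Pareto optimal notion $\psi^{\rm RPO}$ that equalizes the ratios $u_j/r_j^{\rm NE}$. Both are also scale-free, because their definitions are unaffected by rescaling a firm's revenue.

**Proposition 1.** *For every $n\ge2$, some notion of collusion satisfies Axioms 1–3. For $n=2$, some notion satisfies Axioms 1–4. There are parameters $\theta$ at which $\psi^{\rm RPO}$ pays a firm strictly less than its leader revenue.*

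The main step is to show that the two leader revenues are jointly feasible. This holds because at least one firm prefers following to leading, a second-mover advantage of the kind studied by Amir and Stepanova (2006).

## 3 | COLLUSION AND CHEATING IN A DYNAMIC PRICING OLIGOPOLY

### 3.1 | Dynamic model

The true parameter $\theta^*$ is unknown and lies in a known compact set $\Xi\subset\Theta$. In each period $t=1,2,\dots$, the firms simultaneously choose prices $\mathbf p(t)$. One customer then buys product $j$ with probability $\lambda_j(\mathbf p(t);\theta^*)$, or buys nothing.

A *policy* of firm $j$ may use past prices, the firm's own past sales, and private randomization. A *deviation* may also use $\theta^*$ and the past sales of all other firms.

Given a profile of policies, the *regret* of firm $j$ and its *gain* from a unilateral deviation are

$$R_j(T):=Tu_j(\theta^*)-\mathbb E\sum_{t\le T}r_j(\mathbf p(t);\theta^*),$$

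$$G_j(T):=\mathbb E^{\rm dev}\sum_{t\le T}r_j(\mathbf p(t);\theta^*)-\mathbb E\sum_{t\le T}r_j(\mathbf p(t);\theta^*).$$

The *discounted gain* $G_j^\delta$ is the same difference over an infinite horizon, with weight $\delta^{t-1}$ on period $t$. It is a total amount and is not multiplied by $1-\delta$. Summation by parts gives

$$G_j^\delta=(1-\delta)\sum_{T\ge1}\delta^{T-1}G_j(T).\tag{3}$$

### 3.2 | Audit-and-Collude

The algorithm divides time into epochs. Each epoch contains an audit, which determines the prices for the next epoch. The parameters are a power of two $B>n$, a number $\eta\in(0,1)$, and an integer $M\ge B$. In epoch $K\ge1$, for levels $k=0,\dots,K$, put

$$N_k=MK2^{K+k},\qquad \tau_k=\eta2^{-(K+k)/2},\qquad D_k=B2^{K-k}.\tag{4}$$

Epoch $K$ contains $7(2n+1)MK4^K$ *slots*. In epoch 1, every period is a slot. In later epochs, every $B$th period is a slot. The epoch lengths $H_K$ are thus of order $MK4^K$, and $H_2=8BH_1$.

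#### 3.2.1 | Estimating demand from own sales

The $2n+1$ *test vectors* are $\mathbf 1$, $\mathbf 1+\mathbf e_l$, and $\mathbf 1+2\mathbf e_l$, for $l\le n$. A *round* consists of charging each test vector once. Let $\mu_i(\theta)$ list the purchase probabilities of firm $i$ at the test vectors. Let $\underline p$ be the minimum of $1/b_i$ over all $i$ and all $\theta\in\Xi$.

**Lemma 1.** *(a) There are smooth maps $\Gamma_i:\mathbb R^{2n+1}\to\Theta$, constant outside a compact set, with $\Gamma_i(\mu_i(\theta))=\theta$ for all $\theta\in\Xi$.*

*(b) For $n=2$, there are bounded Lipschitz maps $\Psi_i:\mathbb R^2\to[0,\infty)$ with the following property. For every $\theta\in\Xi$ and every rival price $q$, the map $\Psi_i$ sends the purchase probabilities of firm $i$ at the own prices $0$ and $\underline p$ to $\mathrm{BR}_i(q;\theta)$.*

The *estimate* of firm $i$ from a set of rounds is $\Gamma_i$ applied to its own sales frequencies in those rounds.

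#### 3.2.2 | Audits

To *toss a coin*, each firm charges $0$ or $\infty$ with equal probability. The outcome is the parity of the number of firms that withhold. A single firm cannot bias this outcome, and it earns zero with either choice.

The audit of epoch $K$ occupies consecutive slots, starting with the first. It begins at level $k=0$.

1. **Experiment.** Play $N_k$ rounds. Let $\hat\theta_i^k$ be the estimate of firm $i$ from these rounds.
2. **Quote.** Firm $i$ charges $\psi_i(\hat\theta_i^k)$. Let $\mathbf m^k$ be the price vector actually posted.
3. **Check.** Firm $i$ charges $0$ if $\|\mathbf m^k-\psi(\hat\theta_i^k)\|\le2\tau_k$. Otherwise it objects by charging $\infty$.
4. **Continue or stop.** If $k<K$, toss a coin $\chi_k$, and if $\chi_k=1$, return to step 1 at level $k+1$. If $k=K$ or $\chi_k=0$, set $L:=k$ and go to step 5.
5. **Close.** Play $4N_L$ further rounds. Then toss $\log_2D_L$ coins to draw a uniform phase $\omega\in\{0,\dots,D_L-1\}$.

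This takes at most $6(2n+1)MK4^K+3(K+1)+K+\log_2B$ slots, so the audit fits in the epoch. All other periods, including unused slots, are *trading periods*. They are numbered $s=1,2,\dots$ within each epoch.

#### 3.2.3 | Collusive policy

In the trading periods of epoch 1, all firms charge $1$. In epoch $K+1$, they use the outputs of the audit of epoch $K$, together with the values (4) of epoch $K$. The *standing price vector* is

$$\mathbf X:=\mathbf m^0+\sum_{k=1}^L2^k(\mathbf m^k-\mathbf m^{k-1})=2^L\mathbf m^L-\sum_{k<L}2^k\mathbf m^k,\tag{5}$$

with any negative entries replaced by zero.

Formula (5) is the core of the algorithm. A quote at a level $k<K$ receives weight $2^k$ if the next coin stops the audit, and weight $-2^k$ otherwise. Shading the quote is therefore a fair bet, which leaves the expected standing price unchanged.

Two incentives remain. Revenue is not linear in prices, and a quote at the top level $K$ is never reversed. Both are removed by *settlement periods*.

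Trading period $s$ is a settlement period for firm $j\in\{1,\dots,n\}$ if $s+\omega\equiv j\pmod{D_L}$. In such a period, firm $j$ charges $1$. Firm $j+1$, counted modulo $n$, withholds with a probability $z_j$ and otherwise charges $0$. Any other firms charge $0$. In all remaining trading periods, the firms charge $\mathbf X$.

In its settlement period, firm $j$ earns $\alpha_j(\theta)+z_j\beta_j(\theta)$ in expectation, for smooth functions $\alpha_j$ and $\beta_j>0$. Every other firm earns zero, so firm $j+1$ has no stake in $z_j$.

To specify $z_j$, let $\mathbf g_j(\theta):=\nabla_{\mathbf p}r_j(\psi(\theta);\theta)$ and

$$\mathbf Z(\theta):=\mathbf X-\psi(\theta)-\mathbb 1\{L=K\}\,2^K\big(\mathbf m^K-\psi(\theta)\big),$$

$$F_j(\theta):=\frac{D_L\,\mathbf g_j(\theta)\cdot\mathbf Z(\theta)-(D_L-n)\big(r_j(\mathbf X;\theta)-u_j(\theta)\big)}{\beta_j(\theta)}.\tag{6}$$

Let $\hat\theta^{(1)},\hat\theta^{(2)},\hat\theta^{(4)}$ be the estimates of firm $j+1$ from the first $N_L$, $2N_L$, and $4N_L$ closing rounds. Then $z_j$ is the projection onto $[0,1]$ of $\frac12+\hat F_j$, where

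$$\hat F_j:=\tfrac13F_j(\hat\theta^{(1)})-2F_j(\hat\theta^{(2)})+\tfrac83F_j(\hat\theta^{(4)}).\tag{7}$$

#### 3.2.4 | Fallback policies

The *punitive fallback* charges zero.

The *competitive fallback*, defined for $n=2$, starts afresh in every epoch and runs on that epoch's fallback periods. In the first of them, firm $i$ charges $0$ and records the rival's price $q$. It then charges $0$ for a block of $N_0$ periods, and $\underline p$ for another block of $N_0$ periods. From then on it charges $\hat x$, the value of $\Psi_i$ at its sales frequencies in the two blocks.

If $q=\infty$, or as soon as the rival's price in a fallback period differs from $q$ by more than $\eta$, firm $i$ switches to price $0$ for the remaining fallback periods of the epoch.

#### 3.2.5 | Switching between modules

An *alarm* occurs when a firm objects or visibly violates the rules above. Precisely, it occurs in the following cases:

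- A firm charges a nonzero price in a check period.
- A firm that is to randomize between $0$ and $\infty$ charges another price.
- A firm fails to charge its prescribed price in an experiment, or in a trading period governed by the collusive policy.

Quote periods and fallback periods never raise an alarm. Alarms are determined by public prices, so all firms agree on them.

After an alarm in epoch $K$, the audit of that epoch is abandoned. All remaining periods of epoch $K$, and all trading periods of epoch $K+1$, become *fallback periods*. The audit of epoch $K+1$ is held as usual. If it raises no alarm, collusion resumes in epoch $K+2$.

## 4 | POLICY PERFORMANCE

### 4.1 | Policy performance against collusive and cheating opponents

**Theorem 1.** *Let $n\ge2$ and $\varepsilon>0$. Let $\psi$ be a notion of collusion with $u_j>r_j^{\rm MIN}$ on $\Xi$ for all $j$. There are parameters $B,\eta,M$ and constants $C<\infty$ and $\delta_0<1$ such that, if all firms use Audit-and-Collude with the punitive fallback, the following hold for every $\theta^*\in\Xi$ and every firm $j$.*

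*(a) For all $T\ge2$,*

$$|R_j(T)|+\mathbb E\sum_{t\le T}\min\{1,\|\mathbf p(t)-\psi(\theta^*)\|^2\}\le C\sqrt T\ln^{3/2}T.$$

*(b) Every deviation satisfies $G_j(T)\le C$ for all $T$.*

*(c) Every deviation satisfies $G_j^\delta\le\varepsilon$ for all $\delta\in[\delta_0,1)$.*

Every mutually beneficial notion meets the hypothesis. The threshold cannot be lowered, since a firm that knows $\theta^*$ can secure $r_j^{\rm MIN}$ in every period.

To prove the theorem, we compare the deviator's revenue with a shadow revenue process that ignores alarms. The expected shadow revenue is independent of the deviation, up to a summable error. This is because (5) cancels the linear effect of false quotes below the top level, and the settlements cancel what remains. A pathwise argument then shows that the punishment after an alarm outweighs the gain that caused it.

For the regret, level $k$ is reached with probability $2^{-k}$ and costs of order $2^kN_0$ periods. Each of the $K+1$ levels therefore has expected cost of order $N_0$, which is about $\sqrt{T\ln T}$.

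### 4.2 | Policy performance against a competitive opponent

Let $n=2$. Suppose that firm $i$ uses the algorithm and that its rival charges $q(t)$ in period $t$. The *competitive regret* $R_i^{\rm comp}(T)$ is the expected revenue that firm $i$ loses in periods $1,\dots,T$, compared with charging $\mathrm{BR}_i(q(t);\theta^*)$ against the same rival prices. Define

$$\mathrm{osc}(t):=\min\Big\{1,\sup_{s,s'\ge t}|q(s)-q(s')|\Big\},$$

with $\mathrm{osc}(t)=1$ if one of these prices is infinite.

**Theorem 2.** *Let $n=2$.*

*(a) Suppose that $u_j>r_j^{\rm L}$ on $\Xi$ for both firms. Then all conclusions of Theorem 1 hold with the competitive fallback. Moreover, if the rival's prices satisfy $\mathbb E[\mathrm{osc}(t)^2]\le A/\sqrt t$ for all $t$, then*

$$R_i^{\rm comp}(T)\le C(1+A)\sqrt{T\ln T}\qquad(T\ge2).$$

*(b) Conversely, consider any pair of policies and any $\theta^*$. Suppose that both firms have $R_j(T)=o(T)$, that no constant-price deviation gains more than $o(T)$, and that each policy has competitive regret $o(T)$ against every constant price. Then $u_j(\theta^*)\ge r_j^{\rm L}(\theta^*)$ for both firms.*

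The proof of (a) shows that, when its estimates are accurate, the competitive fallback holds any rival to approximately the leader revenue in all but one of its periods per epoch. Part (b) is the standard commitment argument.

Together with Proposition 1, the theorem shows that every logit duopoly admits a Pareto optimal cartel that is learnable, self-enforcing, and compatible with competing against settled rivals. It also shows that the right disagreement point for this purpose is the pair of leader revenues, rather than the Nash equilibrium.

### 4.3 | Limits on the performance of any policy

A deviation *hides sales* if the firm runs its prescribed policy but reports some of its own sales to that policy as non-sales. For a fixed parameter $\theta^0$, let

$$S_T:=\sum_{t\le T}\min\{1,\|\mathbf p(t)-\psi(\theta^0)\|^2\}.$$

**Theorem 3.** *Let $n=2$, let $\psi$ be Pareto optimal and scale-free, and let $\theta^0$ be an interior point of $\Xi$. There is a constant $c>0$ with the following property. Let $T\ge2$, and suppose that a pair of policies satisfies $|R_j(T)|\le\Delta$ and $G_j(T)\le\Delta$ for both firms, all $\theta^*\in\Xi$, and all deviations that hide sales. Then, for every $x\ge1$,*

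$$1+\Delta+T\,\mathbb P_{\theta^0}(S_T>x)\ \ge\ \frac{cT}{\sqrt{x\ln T}}.\tag{8}$$

Inequality (8) has three immediate consequences.

1. Taking $x=T$ gives $\Delta\ge c\sqrt{T/\ln T}-1$. In this setting, Theorem 1 is therefore optimal up to a factor of order $\ln^2T$.
2. If $S_T\le x$ with probability at least $1-1/T$, then $\Delta\ge cT/\sqrt{x\ln T}-2$. Up to logarithmic factors, $x=\sqrt T$ forces $\Delta\gtrsim T^{3/4}$, and $\max\{x,\Delta\}\gtrsim T^{2/3}$ for every such $x$.
3. If $\Delta=O(\sqrt T\ln^{3/2}T)$, then for some $c'>0$ and all large $T$,
$$\mathbb P_{\theta^0}\big(S_T>c'T/\ln^4T\big)\ge T^{-1/2}.$$
Departures of nearly linear size must thus occur even when nobody cheats.

To prove the theorem, we construct two markets close to $\theta^0$. Firm 1 hiding sales in the first market produces exactly the same distribution of prices as firm 2 hiding sales in the second. One of the two cheaters profits unless this distribution destroys joint revenue. It is hard to distinguish from honest play under $\theta^0$, so honest play must sometimes destroy revenue as well.

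## 5 | DISCUSSION

**Contributions.** Unknown demand and private sales give cartel members a way to cheat that cannot be detected. We have shown that, under logit demand, such cheating can be made almost worthless without detecting it, at a near-optimal cost in regret.

**The role of demand information.** The construction depends on Lemma 1: a firm's own sales identify everything that determines the cartel prices. This is why no sales data need to be shared or decoded. The argument does not cover privately known costs, which leave no trace in a rival's demand function.

**Extensions.** Our guarantees concern expected revenues and unilateral deviations in the choice of an algorithm. We do not claim that punishments are sequentially rational. We have not optimized the constants, which can be large. Unlike Loots and den Boer (2023), we assume a common starting time, and our competitive guarantee does not cover general reaction functions. Asynchronous adoption, deviations by coalitions, and versions of Theorems 2 and 3 for more than two firms remain open.

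## SUPPORTING INFORMATION

### EC.1 | Proof of Proposition 1

Let $\underline r_j$ denote $r_j^{\rm NE}$ for the first claim and $r_j^{\rm L}$ for the second. These functions are positive and continuous. For $r_j^{\rm NE}$, continuity holds because the equilibrium is unique, locally bounded by (2), and has a closed graph. For $r_j^{\rm L}$, it follows by maximizing a continuous function over $[0,\infty]$.

**Some price vector has $r_j>\underline r_j$ for all $j$.** At the Nash equilibrium, (1) shows that a small common price increase raises every revenue.

For the leader revenues, let $x_j\in(0,\infty)$ be an optimal leader price of firm $j$. Best responses have positive derivatives. The leader's first-order condition and (1) therefore give $\partial_1r_1<0$ at $(x_1,\mathrm{BR}_2(x_1))$, so that $x_1>\mathrm{BR}_1(\mathrm{BR}_2(x_1))$. Hence the inequalities $x_1<\mathrm{BR}_1(x_2)$ and $x_2<\mathrm{BR}_2(x_1)$ cannot both hold.

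After relabeling, assume $x_1\ge\mathrm{BR}_1(x_2)$. At $\mathbf p=(x_1,\mathrm{BR}_2(x_1))$, we have $r_1=r_1^{\rm L}$ and

$$r_2(\mathbf p)\ge r_2(x_1,x_2)\ge r_2(\mathrm{BR}_1(x_2),x_2)=r_2^{\rm L}.$$

Since $\partial_2r_2(\mathbf p)=0$, both revenues have a positive derivative in the direction $(s,1)$ when $s>0$ is small.

**Construction of $\psi$.** The quantity $b_jr_j$ depends only on $\mathbf a$ and $(b_ip_i)_i$. It thus suffices to construct $\psi$ for $\mathbf b=\mathbf 1$ and to extend it by Axiom 3.

The set $\{\mathbf p:r_j>\underline r_j\text{ for all }j\}$ is nonempty and convex, and each of its points remains in it for nearby $\mathbf a$. A partition of unity gives a smooth selection $\mathbf p(\mathbf a)$ from this set. In the same way, there are smooth functions $\phi_j$ with $\ln\underline r_j<\phi_j<\ln r_j(\mathbf p(\mathbf a))$.

Let $\psi(\mathbf a)$ maximize $\sum_j\ln(\ln r_j(\mathbf p)-\phi_j)$. The domain of this objective is nonempty, open, convex, and relatively compact in $(0,\infty)^n$. The objective has a negative definite Hessian and tends to $-\infty$ at the boundary. The maximizer is therefore unique, and it is smooth by the implicit function theorem. It satisfies $u_j>\underline r_j$, and it is Pareto optimal because a Pareto improvement would increase the objective.

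**The notion $\psi^{\rm RPO}$.** Take $\mathbf b=\mathbf 1$, fix $a_2$, and let $a_1\to\infty$. Put $f(x)=xv_2(x)/(1+v_2(x))$. If firm 2 charges $x$ and firm 1 best-responds, then

$$r_1=W_0\big(e^{a_1-1}/(1+v_2(x))\big),\qquad r_2=f(x)/(1+r_1).$$

Here $r_1/a_1\to1$ uniformly in $x\in[0,\infty]$. The common ratio $u_j/r_j^{\rm NE}$ of $\psi^{\rm RPO}$ therefore tends to $1$. At the Nash equilibrium $\lambda_2\to0$, so $p_2\to1$ by (1). Thus $r_2^{\rm L}/r_2^{\rm NE}\to\max_xf(x)/f(1)$, which exceeds $1$ because $f'(1)>0$. ∎

### EC.2 | Proof of Lemma 1

(a) Put $o(\mathbf p)=1/\lambda_i(\mathbf p;\theta)-1$ and $w_l=e^{a_l-b_l}$. For $l\ne i$,

$$o(\mathbf 1)-o(\mathbf 1+\mathbf e_l)=(1-e^{-b_l})\frac{w_l}{w_i},\qquad o(\mathbf 1+\mathbf e_l)-o(\mathbf 1+2\mathbf e_l)=e^{-b_l}(1-e^{-b_l})\frac{w_l}{w_i}.$$

These equations determine $b_l$ and $w_l/w_i$. Further, $1/w_i=o(\mathbf 1)-\sum_{l\ne i}w_l/w_i$ and $e^{b_i}=o(\mathbf 1+\mathbf e_i)/o(\mathbf 1)$.

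Together, these formulas define a smooth $\Theta$-valued left inverse of $\mu_i$ on a neighborhood of the compact set $\mu_i(\Xi)$. Use a smooth cutoff to interpolate between this map and a constant in the convex set $\Theta$.

(b) At own price $x$, the log-odds of a sale equal $a'-b_ix$, where $a'=a_i-\ln(1+v_{3-i}(q))$. The two probabilities thus smoothly determine $(a',b_i)$, and hence $\mathrm{BR}_i=(1+W_0(e^{a'-1}))/b_i$. As $(q,\theta)$ ranges over $[0,\infty]\times\Xi$, the probabilities range over a compact set. A smooth cutoff completes the proof. ∎

### EC.3 | Proof of Theorem 1

We treat both fallbacks at once. Let $\underline r_j=r_j^{\rm MIN}$ for the punitive fallback and $\underline r_j=r_j^{\rm L}$ for the competitive fallback. Let $\bar r$ bound all revenues on $[0,\infty]^n\times\Xi$. Set

$$\gamma:=\tfrac14\min_{j,\ \theta\in\Xi}\big(u_j(\theta)-\underline r_j(\theta)\big)>0,$$

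and fix a power of two $B\ge(n+2)\bar r/\gamma$. We then choose $\eta$ small, and finally $M$ large. In this section, $c$ and $C$ denote positive constants that do not depend on $\eta$, $M$, $K$, $\theta^*$, or the deviation.

Fix $\theta^*$, a firm $j$, and a deviation, which may be the algorithm itself. We omit the argument $\theta^*$ where possible, and write $\psi^*=\psi(\theta^*)$.

#### Step 1: Randomness and bad epochs

Draw all randomness in advance, independently:

- For each epoch, draw one table of i.i.d. rounds for each level, and one closing table. A table entry is read when the corresponding experiment period takes place at the prescribed prices.
- For each period, draw uniform variables that generate any other customer choice and any settlement randomization.
- Draw the private random seed of firm $j$.
- For each firm other than $j$, draw a *bit* for every possible toss. Epoch $K$ has $K$ possible level tosses, followed by $K+\log_2B$ possible phase tosses.

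All estimates are now defined from the tables, whether or not they are used.

Call epoch $K$ *bad* if either of the following occurs.

- For some firm and some $k\le K$, an estimate $\hat\theta$ has $\|\psi(\hat\theta)-\psi^*\|>\tau_k$. Here $\hat\theta$ is the level-$k$ estimate or the estimate from the first $N_k$, $2N_k$, or $4N_k$ closing rounds.
- The rival completes a block of the competitive fallback, and its sales frequency differs by more than $\eta$ from its average purchase probability in that block.

The maps $\psi\circ\Gamma_i$ are Lipschitz, and $N_k\tau_k^2=MK\eta^2$. The Hoeffding and Azuma–Hoeffding inequalities, with a union bound, give

$$\mathbb P(\text{epoch }K\text{ is bad})\le\pi_K:=CKe^{-cMK\eta^2}.\tag{EC.1}$$

**Lemma EC.1.** *For small $\eta$, in an epoch that is not bad, $r_j(\mathbf p(t))\le\underline r_j+\gamma$ in all but at most one fallback period.*

*Proof.* This is clear for the punitive fallback. For the competitive fallback, let $i$ be the rival and let $q'$ be the current price of firm $j$. The prices $0$ and $\underline p$ are at most $\mathrm{BR}_i(q')$, so against them $r_j\le r_j^{\rm L}$.

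The functions $\lambda_i$ and $\mathrm{BR}_i$ are uniformly Lipschitz in $q'$, and $r_j$ is uniformly Lipschitz in $p_i$. If firm $i$ charges $\hat x$, then firm $j$ stayed within $\eta$ of $q$ during both blocks, so $|\hat x-\mathrm{BR}_i(q)|\le C\eta$. If also $|q'-q|\le\eta$, it follows that $r_j\le r_j^{\rm L}+C\eta$. The case $|q'-q|>\eta$ occurs at most once before firm $i$ switches to zero. ∎

#### Step 2: The shadow process

For every possible toss, define a *shadow coin*. It is the parity of the other firms' bits plus the indicator that the toss takes place and firm $j$ withholds in it.

This indicator is determined by the bits of earlier tosses and the variables that are not bits. Consequently, **each shadow coin is fair and independent of all earlier bits and all non-bit variables**. Define the shadow level $L$ and phase $\omega$ of each epoch from these coins, by the rules of the audit. Then $\mathbb P(L\ge k)=2^{-k}$ and

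$$\mathbb E[2^L]\le K+1.\tag{EC.2}$$

Put $\mathbf y^k=\mathbf m^k-\psi^*$ if quote $k$ takes place and $\|\mathbf m^k-\psi^*\|\le3\tau_k$. Otherwise put $\mathbf y^k=0$. Define the shadow versions of $\mathbf X,\mathbf Z,F_j,z_j$ from the quotes $\psi^*+\mathbf y^k$. From now on, these symbols denote the shadow versions. On every path,

$$\|\mathbf X-\psi^*\|\le\sum_{k\le L}3\cdot2^k\tau_k\le11\eta\,2^{(L-K)/2}.\tag{EC.3}$$

For small $\eta$, the vector $\mathbf X$ therefore lies in a fixed compact subset of $(0,\infty)^n$, and $r_j(\mathbf X)\ge u_j-\gamma$.

The *shadow schedule* of an epoch is the schedule of a complete audit with that epoch's shadow level. According to this schedule, define $Y_t\in[0,\bar r]$ as follows:

- In an experiment period, $Y_t$ is the revenue $r_j$ at the test vector.
- In a quote period, $Y_t=u_j$.
- In a check or toss period, $Y_t=0$.
- In a trading period, $Y_t$ is the revenue $r_j$ under the collusive policy, computed from the shadow outputs of the previous epoch and the settlement variable of period $t$.

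#### Step 3: Undetected manipulation has almost no effect

**Lemma EC.2.** *For small $\eta$ and sufficiently large $M$, there are numbers $V_t$, not depending on the deviation, such that*

$$\sum_{t\ge1}|\mathbb EY_t-V_t|\le\frac\varepsilon4,\qquad\sum_{t\le T}|V_t-u_j|=O(\sqrt T\ln^{3/2}T),$$

*uniformly in $\theta^*\in\Xi$.*

*Proof.* Let $Y_t'=Y_t$, except that in the shadow trading periods of epoch $K+1$ we set

$$Y_t'=\bar u(L):=\Big(1-\frac n{D_L}\Big)u_j+\frac{\alpha_j+\beta_j/2}{D_L},$$

where $L$ is the level of epoch $K$. Put $V_t=\mathbb EY_t'$. The variable $Y_t'$ is a function of the shadow levels, whose joint law does not depend on the deviation.

Fix $t$ in epoch $K+1$. The level of that epoch determines whether $t$ is a trading period and, if so, its number $s$. This level is independent of the outputs of epoch $K$ and of the settlement variable. Condition on a value for which $t$ is a trading period. Averaging over $\omega$ and the settlement variable, the conditional mean of $Y_t$ is

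$$\mathbb E\Big[\Big(1-\frac n{D_L}\Big)r_j(\mathbf X)+\frac{\alpha_j+\beta_jz_j}{D_L}\Big].$$

By (6), this equals

$$\mathbb E\bar u(L)+\mathbf g_j\cdot\mathbb E\mathbf Z(\theta^*)+\beta_j\,\mathbb E\Big[\frac{z_j-\frac12-F_j(\theta^*)}{D_L}\Big].\tag{EC.4}$$

*The second term of (EC.4) vanishes.* By (5),

$$\mathbf Z(\theta^*)=\sum_{k=0}^{K-1}2^k\,\mathbb 1\{L\ge k\}\,\mathbf y^k\,(1-2\chi_k).$$

The vector $\mathbb 1\{L\ge k\}\mathbf y^k$ is determined before the fair coin $\chi_k$. Each summand thus has mean zero.

*The projection in $z_j$ is rarely active.* Let $\theta$ lie in the compact range of $\Gamma_{j+1}$, with $\|\psi(\theta)-\psi^*\|\le\tau_L$. With all functions evaluated at $\theta$, formula (6) reads

$$\beta_jF_j=-D_L\big[r_j(\mathbf X)-u_j-\mathbf g_j\cdot(\mathbf X-\psi)\big]+n\big[r_j(\mathbf X)-u_j\big]-\mathbb 1\{L=K\}B2^K\mathbf g_j\cdot(\psi^*+\mathbf y^K-\psi).$$

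By (EC.3), $\|\mathbf X-\psi(\theta)\|\le12\eta2^{(L-K)/2}$. Taylor's theorem bounds the first term by $CD_L\eta^22^{L-K}=CB\eta^2$ and the second by $C\eta$. The third is at most $CB2^K\tau_K=CB\eta$ in absolute value.

Hence $|F_j(\theta)|\le1/10$ for small $\eta$. The absolute values of the weights in (7) sum to $5$. So $z_j=\frac12+\hat F_j$ unless the closing table makes the epoch bad.

*The estimator $\hat F_j$ is almost unbiased.* The closing table is independent of $(L,\mathbf y^0,\dots,\mathbf y^L)$, because these variables are determined without reading it. Condition on them, and put $f=F_j\circ\Gamma_{j+1}$. The function $f$ and its derivatives up to order six are bounded by $CD_L2^L$.

Let $\bar{\mathbf d}_N$ be the sales frequencies of firm $j+1$ in the first $N$ closing rounds. Its centered moments of orders one to five are polynomials in $1/N$, with bounded coefficients and no constant term. Its sixth absolute centered moment is $O(N^{-3})$. Taylor expansion around $\mu_{j+1}(\theta^*)$ gives

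$$\mathbb Ef(\bar{\mathbf d}_N)=F_j(\theta^*)+\frac{\kappa_1}N+\frac{\kappa_2}{N^2}+O(D_L2^LN^{-3}),$$

where $\kappa_1$ and $\kappa_2$ do not depend on $N$. The weights in (7) sum to one and cancel both of these terms.

The projection changes $\frac12+\hat F_j$ by at most $|\hat F_j|\le CD_L2^L$, on an event of conditional probability at most $\pi_K$. With (EC.2) and (EC.4), we conclude that

$$|\mathbb EY_t-V_t|\le CK\big((MK2^K)^{-3}+\pi_K\big).$$

Multiply by $H_{K+1}\le CMK4^K$ and sum over $K$. For fixed $\eta$, the result tends to zero as $M\to\infty$. This proves the first claim.

*The cost.* We have $|Y_t'-u_j|\le\bar r$ in epoch 1 and in audit periods, and $|Y_t'-u_j|\le n\bar r/D_L$ otherwise. By (EC.2), the expected length of the audit of epoch $K$ is at most $CMK^22^K$. The same bound holds for $H_{K+1}\mathbb E[1/D_L]$.

If $T$ lies in epoch $K\ge2$, then $T\ge H_{K-1}\ge cMK4^K$. The sum of these bounds over the epochs up to $K$ is therefore $O(K^22^K)=O(\sqrt T\ln^{3/2}T)$. ∎

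#### Step 4: Detected manipulation is punished

Let $\sigma_K$ be the first period of epoch $K$, if any, that contains an alarm or a quote that fails the test of some firm other than $j$. In the latter case an alarm follows within $B$ periods, in the same epoch.

Let $\mathcal W$ be the union, over all such $K$, of the periods from $\sigma_K$ to the end of epoch $K+1$. Put $\mathcal W_T=\mathcal W\cap[1,T]$ and

$$\Pi_T:=\frac{\gamma H_2}8\,\mathbb 1\{\mathcal W_T\ne\emptyset\}-\frac\gamma2|\mathcal W_T|.$$

**Lemma EC.3.** *For small $\eta$ and sufficiently large $M$, there is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le\varepsilon/4$ such that, for all $T$,*

$$\sum_{t\le T}\big(r_j(\mathbf p(t))-Y_t\big)\le\mathcal E+\Pi_T.$$

*If firm $j$ follows the algorithm, then $\sum_t|r_j(\mathbf p(t))-Y_t|\le\mathcal E$.*

*Proof.* Take

$$\mathcal E=C\eta+2\bar r\sum_K(H_K+H_{K+1})\,\mathbb 1\{\text{epoch }K\text{ is bad}\}.$$

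By (EC.1), its mean is at most $\varepsilon/4$ for small $\eta$ and large $M$.

Call an epoch *regular* if neither it nor its predecessor is bad. Let $I_K$ be the part of $\mathcal W_T$ in epoch $K$, which is an interval. An irregular epoch contributes at most $2\bar rH_K-\gamma|I_K|$ to the sum, and the first of these terms is covered by $\mathcal E$.

Consider a period $t\notin\mathcal W$ in a regular epoch. There was no alarm in the previous epoch, and there has been none so far in the current one. Every quote in this stretch passed the test of a firm with an accurate estimate, so it lies within $3\tau_k$ of $\psi^*$. The actual schedule and audit outputs thus coincide with their shadow versions.

It follows that $r_j(\mathbf p(t))=Y_t$, except in quote periods, where the two differ by at most $C\tau_k$. The sum of these errors over all $K$ and $k$ is at most $C\eta$.

If firm $j$ follows the algorithm, then $\sigma_K$ exists only in bad epochs. Regular epochs then do not meet $\mathcal W$, which proves the last claim.

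Now consider a nonempty $I_K$ in a regular epoch $K\ge2$. All but at most $|I_K|/B+B+2$ of its periods are fallback periods. Lemma EC.1 gives

$$\sum_{t\in I_K}r_j(\mathbf p(t))\le|I_K|(\underline r_j+\gamma)+\bar r\big(|I_K|/B+B+3\big).$$

In the shadow schedule, $I_K$ contains at most $|I_K|/B+1$ audit periods and at most $n(|I_K|/B+1)$ settlement periods. Hence

$$\sum_{t\in I_K}Y_t\ge|I_K|(u_j-\gamma)-(n+1)\bar r\big(|I_K|/B+1\big).$$

By the choice of $\gamma$ and $B$, the first sum exceeds the second by at most $C_0-\gamma|I_K|$, where $C_0=\bar r(B+n+4)$. A nonempty $I_1$ contributes at most $2\bar rH_1-\gamma|I_1|$, and $2\bar rH_1\le\gamma H_2/16$.

If an epoch meets $\mathcal W$, then it or its successor is an epoch of length at least $H_2$ that lies entirely in $\mathcal W$. At most $2+2|\mathcal W_T|/H_2$ epochs therefore meet $\mathcal W_T$. Choose $M$ so large that $C_0\le\gamma H_2/32$, and add the contributions of all epochs. ∎

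#### Step 5: Conclusion

Suppose first that firm $j$ follows the algorithm. By Lemmas EC.2 and EC.3, its expected revenue up to $T$ is within $\varepsilon/2$ of $\sum_{t\le T}V_t$. This gives the regret bound in (a).

For the price bound, irregular epochs have bounded expected total length. Audit and settlement periods number $O(\sqrt T\ln^{3/2}T)$ in expectation, as in Lemma EC.2. After epoch 1, all other periods have price $\mathbf X$. By (EC.2) and (EC.3), $H_{K+1}\mathbb E\|\mathbf X-\psi^*\|^2\le CMK^22^K$, which sums to the same order.

For an arbitrary deviation, the two lemmas give

$$G_j(T)\le\varepsilon+\mathbb E\Pi_T\le\varepsilon+\gamma H_2/8,$$

which is (b).

For (c), let $\sigma=\min\mathcal W$, with $\sigma=\infty$ if $\mathcal W$ is empty. We have $\Pi_T=0$ for $T<\sigma$, and $\Pi_T\le\gamma H_2/8$ always. For $T\ge\sigma+H_2$, we have $|\mathcal W_T|\ge H_2$ and hence $\Pi_T\le-\gamma H_2/8$. Thus

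$$(1-\delta)\sum_T\delta^{T-1}\Pi_T\le\frac{\gamma H_2}8\,\delta^{\sigma-1}\big(1-2\delta^{H_2}\big)\le0$$

whenever $\delta\ge\delta_0:=2^{-1/H_2}$. Now apply (3). ∎

### EC.4 | Proof of Theorem 2

(a) Section EC.3 already covers the competitive fallback, so only the competitive regret remains. Constants may now depend on $\eta$ and $M$.

Fix $K\ge3$, and let $O$ be the value of $\mathrm{osc}$ at the start of epoch $K-1$. Then $\mathbb EO^2\le CA/\sqrt{H_K}$. By Markov's inequality, the event $\{O>\eta\}$ contributes at most $CA\sqrt{H_K}$ to the regret of epoch $K$.

Suppose that $O\le\eta<1$. The test vectors require the rival to charge both $1$ and $2$, so an alarm occurs within the first five slots of each of the epochs $K-1$ and $K$. All but at most five periods of epoch $K$ are then fallback periods, and the switch to zero never occurs.

Let $\zeta_1$ and $\zeta_2$ be the sums of sales minus purchase probabilities over the two blocks, divided by $N_0$. They are defined on all paths, as stopped martingale sums, and satisfy $\mathbb E\zeta_l^2\le1/N_0$. On $\{O\le\eta\}$, the Lipschitz properties used in Lemma EC.1 give

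$$|\hat x-\mathrm{BR}_i(q(t))|\le C\big(O+|\zeta_1|+|\zeta_2|\big).$$

The loss in a period is at most $C$ times the square of this distance, by the first-order condition and a uniform bound on the second derivative. The regret of epoch $K$ is therefore at most

$$C\big(N_0+H_K/N_0+A\sqrt{H_K}\big)\le C(1+A)K2^K.$$

Summing over the epochs up to the one that contains $T$ proves the bound.

(b) Let firm $j$ charge an optimal leader price forever. Its rival's revenue is continuous on $[0,\infty]$ and has a unique maximizer. Sublinear competitive regret thus implies that the rival spends $o(T)$ periods, in expectation, outside any given neighborhood of the best response.

Firm $j$ consequently earns $Tr_j^{\rm L}+o(T)$, compared with $Tu_j+o(T)$ if it complies. Hence $u_j\ge r_j^{\rm L}$. ∎

### EC.5 | Proof of Theorem 3

Write $\theta^0=(a_1,b_1,a_2,b_2)$, $\psi^0=\psi(\theta^0)$, and $\rho(\mathbf p)=\min\{1,\|\mathbf p-\psi^0\|\}$. Let $P$ be the law of honest play under $\theta^0$. Constants depend only on $\psi$, $\Xi$, and $\theta^0$.

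#### Step 1: Price dispersion is costly

By Pareto optimality, no direction strictly increases both revenues at $\psi^0$. Both gradients are nonzero by (1). Hence there are $w_1,w_2>0$ with

$$w_1\nabla r_1(\psi^0;\theta^0)+w_2\nabla r_2(\psi^0;\theta^0)=0.\tag{EC.5}$$

In terms of purchase probabilities, $r_j=\lambda_j(a_j-\ln(\lambda_j/\lambda_0))/b_j$ (cf. Li & Huh, 2011). In these coordinates, the Hessian of $w_1r_1+w_2r_2$ is the quadratic form

$$-\sum_j\frac{w_j}{b_j}\lambda_j\Big(\frac{d\lambda_j}{\lambda_j}-\frac{d\lambda_0}{\lambda_0}\Big)^2=-\sum_jw_jb_j\lambda_j\,(dp_j)^2,$$

which is negative definite. So $\psi^0$ is the unique maximizer on $[0,\infty]^2$, and it is nondegenerate. By compactness,

$$\sum_jw_j\big(u_j(\theta^0)-r_j(\mathbf p;\theta^0)\big)\ge c\rho(\mathbf p)^2.$$

Summing over time and using the regret assumption gives

$$\mathbb E_PS_T\le C\Delta.\tag{EC.6}$$

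#### Step 2: Two cheaters who look the same

Let $v_1,v_2$ be the attraction values at $(\psi^0,\theta^0)$. Put $o_1=v_1/(1+v_2)$ and $o_2=v_2/(1+v_1)$, so that $o_1o_2<1$. For small $h\ge0$, the linear system

$$v_1'=o_1(1+v_2'),\qquad v_2'=o_2\big(1+e^{h\psi_1^0}v_1'\big)$$

has a unique solution. It is positive, smooth in $h$, and equal to $(v_1,v_2)$ at $h=0$. Put $a_i'=\ln v_i'+b_i\psi_i^0$ and

$$\theta^1=(a_1',\,b_1-h,\,a_2',\,b_2),\qquad\theta^2=(a_1',\,b_1,\,a_2',\,b_2).$$

Both parameters are within $O(h)$ of $\theta^0$, and both lie in $\Xi$ for small $h$. Define

$$\tilde\lambda_1(\mathbf p)=\lambda_1(\mathbf p;\theta^2),\qquad\tilde\lambda_2(\mathbf p)=\lambda_2(\mathbf p;\theta^1),\qquad\tilde\lambda_0=1-\tilde\lambda_1-\tilde\lambda_2.$$

By construction, $\tilde\lambda_i(\psi^0)=\lambda_i(\psi^0;\theta^0)$ for all $i$. At every price, product 1 is at least as attractive under $\theta^1$ as under $\theta^2$. Hence $\tilde\lambda_j(\mathbf p)\le\lambda_j(\mathbf p;\theta^j)$ for $j=1,2$ and all $\mathbf p$.

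Let $Q$ be the law of play when the two policies receive sales drawn from $\tilde\lambda$. In market $\theta^j$, firm $j$ can produce this law by passing each of its sales to its policy with probability $\tilde\lambda_j(\mathbf p)/\lambda_j(\mathbf p;\theta^j)$.

Put $\Phi_h(\mathbf p)=\sum_jw_jr_j(\mathbf p;\theta^j)$. Applying the assumptions on regret and gain in both markets gives

$$\mathbb E_Q\sum_{t\le T}\Phi_h(\mathbf p(t))\le T\sum_jw_ju_j(\theta^j)+C\Delta.\tag{EC.7}$$

By (EC.5), $\nabla\Phi_h(\psi^0)=O(h)$. Since $\Phi_h$ is bounded, and smooth near $\psi^0$,

$$\Phi_h(\mathbf p)\ge\Phi_h(\psi^0)-Ch^2-C\rho(\mathbf p)^2.$$

A first-order expansion, again using (EC.5), gives

$$\Phi_h(\psi^0)-\sum_jw_ju_j(\theta^j)=w_2\nabla r_2(\psi^0;\theta^0)\cdot\big(\psi(\theta^1)-\psi(\theta^2)\big)+O(h^2).$$

Because $\psi$ is scale-free, $\psi(\theta^1)-\psi(\theta^2)=\big(h\psi_1(\theta^2)/(b_1-h),\,0\big)$. Since $\partial_1r_2>0$, the right-hand side is at least $ch$ for small $h$. Substituting into (EC.7), we find $h_0>0$ such that

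$$chT\le\Delta+\mathbb E_QS_T\qquad(0\le h\le h_0).\tag{EC.8}$$

#### Step 3: Change of measure

Let $\ell_i(\mathbf p)=\ln(\tilde\lambda_i(\mathbf p)/\lambda_i(\mathbf p;\theta^0))$, with $\ell_i=0$ for a withheld product.

The derivatives of $\ln\lambda_i$ with respect to $a_1$ and $a_2$ are bounded by one, and $\partial\ln\lambda_2/\partial b_1=r_1$ is bounded. The no-purchase probabilities are bounded away from zero. Thus $|\ell_i|\le Ch$ uniformly in $\mathbf p$. Near $\psi^0$, the function $\ell_i$ is smooth in $(h,\mathbf p)$, and it vanishes if $h=0$ or $\mathbf p=\psi^0$. Hence

$$|\ell_i(\mathbf p)|\le Ch\rho(\mathbf p).$$

It follows that $\sum_i\tilde\lambda_i\ell_i=\sum_i\tilde\lambda_i(\ell_i+e^{-\ell_i}-1)\le Ch^2\rho^2$.

Let $\nu$ be the first period $t$ with $S_t>x$, or $T$ if that is earlier. Let $i_t$ be the outcome that the policies receive in period $t$. Then

$$\Lambda=\sum_{t<\nu}\ell_{i_t}(\mathbf p(t))$$

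is the log-likelihood ratio of $Q$ to $P$ on the history up to the choice of $\mathbf p(\nu)$, including the policies' random seeds. Since $\sum_{t<\nu}\rho(\mathbf p(t))^2\le x$, the exponential supermartingale from Hoeffding's lemma gives

$$\mathbb E_Qe^{s\Lambda}\le\exp(Cs^2h^2x)\qquad(s\ge1).$$

Take $s=2\ln T$ and $h=c_1/\sqrt{x\ln T}$. Choose $c_1$ so small that $h\le h_0$ and the right-hand side is at most $T$. Markov's inequality then yields $Q(\Lambda>1)\le1/T$.

Let $\Upsilon=S_T$ if $S_T\le x$, and $\Upsilon=T$ otherwise. This variable is determined by the stopped history, and $S_T\le\Upsilon\le T$. Therefore

$$\mathbb E_QS_T\le\mathbb E_Q\Upsilon\le1+e\,\mathbb E_P\Upsilon\le1+e\,\mathbb E_PS_T+e\,T\,P(S_T>x).$$

Combining this with (EC.6) and (EC.8) proves (8). ∎
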